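\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sfw}{s_{\mathrm{fw}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\title{Limits of Feature-Wise Pre-Processing on\\ Heterophilous Block Models with Many Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adaptive Simple Graph Convolution (ASGC) addresses heterophily by pre-processing each node feature separately and then running logistic regression. We ask how much could be gained by replacing its filter with an arbitrary nonlinear map of each feature. We study heterophilous block models with $r$ classes, average degree of order $r^2$, Kesten--Stigum ratio $\theta$, and unit-variance Gaussian features whose class means are orthogonal with squared length $s$. The number of hops $K$ is fixed, and the number of nodes and then $r$ tend to infinity. When each single feature is weak, feature-wise pre-processing followed by a linear classifier has a sharp threshold at
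\[ s=\frac{2\log r}{1+\theta+\dots+\theta^K}. \]
Below it, the accuracy of every such method tends to zero, whatever its width or nonlinearity. Above it, a polynomial filter has accuracy tending to one. The lower bound also holds with an arbitrary final classifier if each feature yields $o(r)$ linear outputs, or $o(r)$ bits when the features are polynomially weak. By contrast, the threshold for unrestricted $K$-hop classifiers is the $(K+1)$-fold iterated logarithm of $r$. On strongly homophilous graphs of the same degree, the gap is at most a constant factor.
\end{abstract}

\section{Introduction}

A fast way to classify the nodes of a graph is to use the graph only once, to pre-process the features, and then train an ordinary classifier. Simple Graph Convolution (SGC)~\citep{wu} does this by smoothing each feature along the edges. Chanpuriya and Musco~\citep{cm} extended the approach to heterophilous graphs, in which edges mostly join different classes. Their method, ASGC, fits a separate filter to each feature. They prove that it denoises a block model when the adjacency matrix is replaced by its expectation, and they find it competitive with deep models on benchmarks. They take this as evidence that heterophily does not by itself call for a deep model.

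The design choice that makes ASGC easy to parallelize is that features never interact until the final classifier. This leaves much room for improvement. One could replace the filter by a deep network or by belief propagation, or extract many statistics from each feature. Lower bounds for linear filters do not rule out such methods. We ask how far they can go.

We answer this question for the many-class version of the block model in~\citep{cm}. We take $r\to\infty$ classes with orthogonal means, degree of order $r^2$, and a fixed number of hops $K$. If each feature is individually weak and the final classifier is linear, then no feature-wise map improves on the best polynomial filter, even in the leading constant of the required signal strength (Theorem~\ref{thm:main}). That strength is of order $\log r$. A nonlinear final classifier does not lower it either, under the restrictions on output size and feature strength in Theorem~\ref{thm:head}. Yet a classifier that combines features \emph{before} propagating them needs signal only $\log\log r$ with one hop, $\log\log\log r$ with two hops, and so on, and this is also sharp (Theorem~\ref{thm:opt}). Between the two thresholds, one kind of method labels almost every node correctly and the other labels almost every node incorrectly.

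The gap does not come from complicated features: without the graph, the optimal classifier in this model is linear. It also disappears, up to a constant factor, when the graph is made strongly homophilous (Proposition~\ref{prop:hom}).

\section{Background}

\paragraph{Preliminaries} Let $S=D^{-1/2}AD^{-1/2}$ be the normalized adjacency matrix of a graph on $n$ nodes. As in the analysis of~\citep{cm}, we omit self-loops, so SGC maps a feature $x\in\R^n$ to $S^Kx$. ASGC maps it to $\sum_{k=0}^K\beta_kS^kx$, with coefficients fitted to $x$ by regularized least squares. We write $e_a$ for the standard basis vectors of $\R^r$ and $\log^{(k)}$ for the $k$-fold iterated natural logarithm. Norms are Euclidean or spectral.

\paragraph{Block models with features} We use the featured stochastic block model (FSBM) of~\citep{cm}, with several features and random labels. It is a contextual block model in the sense of~\citep{csbm}.

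\begin{definition}[Multi-Feature FSBM]
Each node $u$ has an independent uniform label $y_u\in[r]$. Two nodes are adjacent with probability $p$ if their labels agree and $q$ otherwise, independently. There are $F$ features $x_j(u)=\mu_j(y_u)+\eta_j(u)$. The $\eta_j(u)$ are independent standard Gaussians, and the vectors $\mu_j\in\R^r$ satisfy
\[ \textstyle\sum_{j=1}^F\mu_j\mu_j^\top=sI_r . \]
We call $s>0$ the signal strength and set $\delta=\max_j\norm{\mu_j}$.
\end{definition}

The condition says that the class means in $\R^F$ are orthogonal with squared length $s$. All information that the features carry about the labels is contained in
\begin{equation}\label{eq:z}
z_u=s^{-1/2}\textstyle\sum_j\mu_jx_j(u)\sim\mathcal N(\sqrt s\,e_{y_u},I_r).
\end{equation}
The parameter $\delta$ measures the strength of a single feature. For example, take the class means to be $r$ columns of an $F\times F$ Hadamard matrix, scaled by $\sqrt{s/F}$. Then $\delta^2=rs/F$, so $\delta\to0$ if $s=O(\log r)$ and $F\gg r\log r$.

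\paragraph{Heterophily} Define the average degree, the second eigenvalue, and the Kesten--Stigum ratio by
\[ d=\frac{n(p+(r-1)q)}{r},\qquad \lambda=\frac{p-q}{p+(r-1)q},\qquad\theta=d\lambda^2 . \]
Heterophily, meaning $p<q$, forces $-\frac1{r-1}\le\lambda<0$. Except in Proposition~\ref{prop:hom}, we fix $p/q\in[0,1)$, $\theta>0$, and $K\ge1$. Then $|\lambda|$ is of order $1/r$ and $d$ is of order $r^2$. This is the scale at which one hop of averaging is about as informative as a node's own features. We set
\[ V=1+\theta+\dots+\theta^K,\qquad \sfw=\frac{2\log r}{V}. \]

\section{Methodology}\label{sec:method}

\paragraph{Feature-wise classifiers} A \emph{$K$-hop map} assigns a value to each node $v$. It uses the features within distance $K$ of $v$, and the graph within some distance of $v$ that does not depend on $n$. It may depend on all model parameters, but it does not see labels.

\begin{definition}[Feature-Wise Classifier]
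A feature-wise $K$-hop classifier consists of $K$-hop maps $\phi_1,\dots,\phi_F$, where $\phi_j$ sees only the graph and $x_j$, and a \emph{head} that maps their values at $v$ to a label. The head is \emph{linear} if it returns the class with the largest of $r$ affine scores, breaking ties in a fixed order.
\end{definition}

Unless we say otherwise, the $\phi_j$ are arbitrary measurable maps with any finite number of real outputs. \emph{Accuracy} is the limit as $n\to\infty$ of the expected fraction of correctly labeled nodes. A sequence of classifiers \emph{succeeds} if its accuracy tends to $1$ as $r\to\infty$, and \emph{fails} if its accuracy tends to $0$. Throughout, $\varepsilon\in(0,1)$ is fixed and asymptotic notation refers to $r\to\infty$.

\paragraph{Reduction to a tree} We use the standard local limit of sparse block models. As $n\to\infty$, the neighborhood of a random node $v$ converges in total variation to a Galton--Watson tree with Poisson$(d)$ offspring. The labels are independent of the shape of the tree. The root label is uniform, and a child of a node with label $c$ has label $a$ with probability
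\[ \Pi(c,a)=\lambda\one\{a=c\}+(1-\lambda)/r . \]
The nonzero entries of $\Pi$ are of order $1/r$ and are at most $2/r$.

By a Chernoff bound, with probability $1-o(1)$ every node of depth at most $K$ has $d\pm d^{3/4}$ children. Unless stated otherwise we condition on such a tree, and all estimates are uniform over these trees. We write $|u|$ for the depth of $u$ and consider only the $N=(1+o(1))d^K$ nodes with $|u|\le K$. Note that $\sum_u\lambda^{2|u|}=V+o(1)$.

\section{Motivating Example}

The following informal calculation shows where the gap comes from. Take $p=0$, $K=1$ and $d=(r-1)^2$, so that $\theta=1$. A node has about $r$ neighbors in each class other than its own, and none in its own. To classify it, we must find the missing class.

A linear filter sums $z_u(a)$ over the neighbors $u$. If class $a$ is missing, this sum drops by about $r\sqrt s$, against noise of standard deviation about $r$. The squared signal-to-noise ratio is $s$, and the node's own features contribute another $s$. Picking one class out of $r$ requires a total of $2\log r$, so we need $s\approx\log r$.

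Now sum $\exp(\sqrt s\,z_u(a)-s/2)$ instead. Each term has mean $e^s$ if $y_u=a$. Otherwise it has mean $1$ and variance $e^s-1$. The squared signal-to-noise ratio becomes about $e^s$, which suggests that $s\approx\log\log r$ suffices.

By~\eqref{eq:z}, this exponential is a product over all the features of a single neighbor. A feature-wise method must summarize the neighborhood before such products can be formed. The work in our lower bounds is to show that no choice of summaries makes up for this.

\section{Theoretical Guarantees}

A \emph{view of strength $t$} is an array $z=(z_u)$ whose entries, given the labels $y$, are independent with $z_u\sim\mathcal N(\sqrt t\,e_{y_u},I_r)$. Let $P_a$ be the law of a view given $y_v=a$. We need two lemmas, which are proved in the appendix.

\begin{lemma}[Information in One View]\label{lem:view}
There is a probability measure $R$, not depending on $a$, such that $\Lambda(a)=dP_a/dR$ has the following properties.
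\begin{enumerate}
\item[(a)] For large $r$ and every $t$, $\E_R\Lambda(a)^2\le e^{\Gamma_K}$, where $\Gamma_0=t$ and $\Gamma_{k+1}=t+5\theta e^{\Gamma_k}$.
\item[(b)] For fixed $t$, under $P_a$ the variable $\log\Lambda(a)$ has mean $\gamma_K/2+o(1)$ and variance $O(1)$, where $\gamma_0=t$ and $\gamma_{k+1}=t+\theta(e^{\gamma_k}-1)$.
\end{enumerate}
\end{lemma}

Several views of one tree are strongly dependent even given the root label, because they share all the other labels. The next lemma says that additive scores cannot exploit this dependence.

\begin{lemma}[Decoupling]\label{lem:dec}
Fix $t>0$ and $\kappa\in(0,1)$. Let $z^{(1)},\dots,z^{(m)}$ be $m=O(\log r)$ views of strength $t$ that are independent given $y$. Let $E$ be an intersection of at most $r^{1-\kappa}$ events, each of the form $\sum_ig_i(z^{(i)})>0$ or $\sum_ig_i(z^{(i)})\ge0$, with its own measurable real functions $g_i$. Then, uniformly over such $E$,
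\[ \Pr(E\mid y_v=a)\le P_a^{\otimes m}(E)+o(1). \]
\end{lemma}

We also use a theorem of Marcus, Spielman and Srivastava~\citep[Corollary~1.5]{mss}, in rescaled form. If $\sum_j\mu_j\mu_j^\top=sI$ and all $\norm{\mu_j}\le\delta$, then for every $m\ge1$ the indices can be partitioned into $m$ groups such that each group $G$ satisfies
\begin{equation}\label{eq:mss}
\big\lVert\textstyle\sum_{j\in G}\mu_j\mu_j^\top\big\rVert\le\big(\sqrt{s/m}+\delta\big)^2 .
\end{equation}

\begin{theorem}[Threshold for Feature-Wise Pre-Processing]\label{thm:main}
If $\delta\to0$ and $s\le(1-\varepsilon)\sfw$, then every feature-wise $K$-hop classifier with a linear head fails. If $s\ge(1+\varepsilon)\sfw$, then there is a polynomial in $S$ of degree $K$ which, applied to each feature and followed by a linear head, succeeds.
\end{theorem}

\begin{proof}
\emph{Lower bound.} By induction, $\gamma_K=Vt+O(t^2)$ as $t\to0$. Fix $t>0$ with $\gamma_K\le(1+\varepsilon/4)Vt$, and let $m=\lceil(1-\varepsilon/2)\sfw/t\rceil$. Then $s/m\le t(1-\varepsilon)/(1-\varepsilon/2)$. Since $\delta\to0$, the right side of~\eqref{eq:mss} is at most $t$ for large $r$.

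Let $W_i$ have as rows the vectors $\mu_j^\top$ in group $i$, so $W_iW_i^\top\preceq tI$. We can generate the features of group $i$ at node $u$ from a view of strength $t$, as
\[ t^{-1/2}W_iz_u^{(i)}+\mathcal N\big(0,\,I-W_iW_i^\top/t\big). \]
Here the $m$ views are independent given $y$, and the added noise is independent of everything else. Condition on the added noise. The score of each class $a$ then has the form $\sum_{i\le m}g_{i,a}(z^{(i)})$.

Take any set $\mathcal L$ of $L=\lfloor r^{1-\varepsilon/8}\rfloor$ classes. For $a\in\mathcal L$, let $E_a$ be the event that $a$ beats all other classes in $\mathcal L$. These events are disjoint, and the classifier can output $a$ only on $E_a$. Lemma~\ref{lem:dec} gives
\[ \Pr(E_a\mid y_v=a)\le P_a^{\otimes m}(E_a)+o(1). \]
By Lemma~\ref{lem:view}(b), under $P_a^{\otimes m}$ the logarithm of $dP_a^{\otimes m}/dR^{\otimes m}$ has variance $O(\log r)$ and mean
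\[ m\big(\gamma_K/2+o(1)\big)\le\big(1-\varepsilon/4-\varepsilon^2/8+o(1)\big)\log r . \]
By Chebyshev's inequality, $P_a^{\otimes m}(E_a)\le r^{1-\varepsilon/4}R^{\otimes m}(E_a)+o(1)$. Since the $E_a$ are disjoint, the accuracy averaged over root labels in $\mathcal L$ is at most $r^{1-\varepsilon/4}/L+o(1)=o(1)$. Averaging over $\mathcal L$ proves the claim.

\emph{Upper bound.} Let $c_{kl}$ be the number of nonnegative paths from $0$ to $l$ with $k$ steps of $\pm1$. Consider walks of length $k\le K$ from $v$ to a node $u$ of depth $l$, with a given sequence of depths. The steps toward the root are forced. So are the $l$ steps away from it that are never undone. Each of the other $(k-l)/2$ steps has $(1+o(1))d$ choices. Every step has weight $(1+o(1))/d$, so
\begin{equation}\label{eq:walk}
(S^k)_{vu}=(1+o(1))\,c_{kl}\,d^{-(k+l)/2}.
\end{equation}
The matrix $(c_{kl})$ is triangular with unit diagonal. Hence there are constants $\beta_k$ with $\sum_k\beta_kc_{kl}=(-\sqrt\theta)^l$ for $0\le l\le K$. The filter $\sum_k\beta_kd^{k/2}S^k$ gives node $u$ the weight $w_u=(1+o(1))\lambda^{|u|}$.

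Apply the linear map~\eqref{eq:z} to the filtered features. The resulting vector of scores is
\[ \sqrt s\,Y+\mathcal N\big(0,(V+o(1))I_r\big),\qquad Y=\textstyle\sum_uw_ue_{y_u}. \]
Since $\Pi^l(c,a)=\lambda^l\one\{a=c\}+(1-\lambda^l)/r$, the mean of $Y$ given $y_v$ is $(V+o(1))e_{y_v}$ plus a multiple of the all-ones vector. Revealing the labels from the root outward gives the martingale decomposition
\begin{equation}\label{eq:mart}
Y-\E[Y\mid y_v]=\sum_{u\ne v}\bar w_u\big(e_{y_u}-\Pi(y_{\mathrm{parent}(u)},\cdot)\big),\qquad \bar w_u=\sum_{u'}w_{u'}\lambda^{|u'|-|u|},
\end{equation}
where $u'$ ranges over the subtree of $u$. Here $\bar w_u=O(|\lambda|^{|u|})$. In each coordinate, the increments and the total conditional variance are therefore both $O(1/r)$. By Freedman's inequality and a union bound, all coordinates of~\eqref{eq:mart} have magnitude at most $r^{-1/4}$, except with probability $2re^{-\Omega(\sqrt r)}$.

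Before the Gaussian noise is added, the true class thus leads every other class by $\sqrt s\,(V-o(1))\ge(1-o(1))\sqrt{2(1+\varepsilon)V\log r}$. With probability $1-o(1)$, the noise is at most $(1+o(1))\sqrt{2V\log r}$ in every coordinate, and has magnitude $o(\sqrt{\log r})$ in the true one. So the true class wins.
\end{proof}

Thus filters of the form that ASGC uses can already attain the optimal threshold, although we do not claim that its least squares rule finds the right coefficients. ASGC fits its coefficients on the whole graph, so it is not literally a $K$-hop map. Appendix~\ref{app:fit} shows that the lower bound covers it as well, however its filters and head are trained.

We next allow the head to be arbitrary. The output size must now be restricted, since otherwise $\phi_j$ could pass on its entire input.

\begin{theorem}[Effect of a Nonlinear Head]\label{thm:head}
Let $s\le(1-\varepsilon)\sfw$ and $b=o(r)$. A feature-wise $K$-hop classifier with an arbitrary head fails in each of the following cases:
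\begin{enumerate}
\item[(i)] given the graph, each $\phi_j$ is linear in $x_j$ and has values in $\R^b$;
\item[(ii)] each $\phi_j$ takes at most $2^b$ values, and $\delta\le r^{-3K-2}$.
\end{enumerate}
\end{theorem}

\begin{proof}
We compare the model given $y_v=a$ with a reference model that does not depend on $a$. In the reference model, the root's features have mean zero. Its children have independent uniform labels $y'$, and deeper labels follow $\Pi$.

\emph{Coupling.} At each child $u$ of the root, with probability $|\lambda|(1-1/r)$ let $y'_u=a$ and let $y_u$ be uniform on the other classes. Otherwise let $y_u=y'_u$. Further down, children of a node where the labelings agree also agree. A child of a node with labels $(c,c')$, $c\ne c'$, receives labels $(c',c)$ with probability $|\lambda|$, and equal labels otherwise. These choices are independent. They can be completed to a valid coupling because
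\[ \Pi(a,\cdot)-\tfrac1r\one=|\lambda|\big(\tfrac1r\one-e_a\big),\qquad \Pi(c,\cdot)-\Pi(c',\cdot)=|\lambda|(e_{c'}-e_c). \]

Let $f_j,f_j'\in\R^N$ be the means of feature $j$ given $y$ and given $y'$, and let $\Delta_j=f_j-f_j'$. Then $\Delta_j(v)=\mu_j(a)$, and $\E\Delta_j(u)=\lambda^{|u|}\mu_j^\top(e_a-\frac1r\one)$ for $u\ne v$. Hence
\begin{equation}\label{eq:mean}
\textstyle\sum_j\norm{\E\Delta_j}^2\le s(V+o(1)).
\end{equation}

The matrix $\Cov\Delta_j$ is block diagonal, with one block for each child of the root. Each block is dominated by the corresponding second moment matrix. Let $\sigma_j^2$ be the average of $(\mu_j(c)-\mu_j(a))^2$ over $c\neq a$, so that $\sum_j\sigma_j^2=2s$. If $u$ and $u'$ have their lowest common ancestor at depth $k\ge1$, then
\[ |\E\Delta_j(u)\Delta_j(u')|\le\sigma_j^2|\lambda|^{|u|+|u'|-k}. \]
Summing over $u'$ in the block of $u$ gives
\[ \sum_{u'}|\E\Delta_j(u)\Delta_j(u')|\,|\lambda|^{|u'|}\le\sigma_j^2|\lambda|^{|u|}\sum_{k=1}^K\sum_{l=k}^KO(d^{\,l-k})|\lambda|^{2l-k}=O(\sigma_j^2/r)\,|\lambda|^{|u|}. \]
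By the Schur test, $\norm{\Cov\Delta_j}=O(\sigma_j^2/r)$.

\emph{Comparing the outputs.} Let $H_y$ and $H'_{y'}$ be the laws of $(\phi_1,\dots,\phi_F)$ given the labels in the two models, and set $\alpha=\varepsilon/2$. There are matrices $0\preceq J_j\preceq I$ with $\tr J_j\le2b$, not depending on the labels, such that
\begin{equation}\label{eq:renyi}
\log\E_{H'_{y'}}\Big(\frac{dH_y}{dH'_{y'}}\Big)^{1+\alpha}\le\frac{\alpha(1+\alpha)}2\,T+o(1),\qquad T=\sum_j\Delta_j^\top J_j\Delta_j .
\end{equation}
In case (i), $J_j$ is the projection onto the row space of $\phi_j$, and~\eqref{eq:renyi} is the usual identity for a Gaussian shift. Case (ii) follows from a Taylor expansion, given in Appendix~\ref{app:quant}.

We have $\sum_j\tr(J_j\Cov\Delta_j)=O(bs/r)=o(\log r)$. Together with~\eqref{eq:mean}, the triangle inequality for $\sqrt T$ and Markov's inequality show that $T\le2(1-\varepsilon/2)\log r$ with probability $1-o(1)$. Let $E_a$ be the event that the head outputs $a$. When $T$ obeys this bound, H\"older's inequality gives
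\begin{equation}\label{eq:holder}
H_y(E_a)\le2\big(r^{1-\varepsilon^2/4}\,H'_{y'}(E_a)\big)^{\alpha/(1+\alpha)}.
\end{equation}
The law of $y'$ does not depend on $a$, so $\sum_a\E H'_{y'}(E_a)=1$. Average~\eqref{eq:holder} over the coupling and over $a$. By Jensen's inequality, the accuracy is at most $2(r^{-\varepsilon^2/4})^{\alpha/(1+\alpha)}+o(1)=o(1)$.
\end{proof}

Case (i) needs no assumption on $\delta$. It covers concatenating $x_j,Sx_j,\dots,S^Kx_j$ and applying a neural network, as in SIGN~\citep{sign}. We now drop the feature-wise restriction.

\begin{theorem}[Threshold for Unrestricted Classifiers]\label{thm:opt}
If $s\le(1-\varepsilon)\log^{(K+1)}r$, then every $K$-hop classifier fails. If $s\ge(1+\varepsilon)\log^{(K+1)}r$, then a classifier that computes~\eqref{eq:z}, thresholds it, and runs $K$ rounds of summing and thresholding succeeds.
\end{theorem}

\begin{proof}
Let $\omega_k=\log^{(K+1-k)}r$, so that $\omega_{k+1}=e^{\omega_k}$ and $\omega_{K+1}=r$.

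\emph{Lower bound.} The sufficient statistic~\eqref{eq:z} is a view of strength $t=s$. In Lemma~\ref{lem:view}(a) we have $e^{\Gamma_0}\le\omega_1^{1-\varepsilon}$. If $e^{\Gamma_k}\le\omega_{k+1}^{1-\varepsilon}$, then $\Gamma_{k+1}=o(\omega_{k+1})$, and so $e^{\Gamma_{k+1}}\le\omega_{k+2}^{1-\varepsilon}$. Hence $\E_R\Lambda(a)^2\le r^{1-\varepsilon}$, and the accuracy is at most
\[ \tfrac1r\,\E_R\max_a\Lambda(a)\le\tfrac1r\big(\textstyle\sum_a\E_R\Lambda(a)^2\big)^{1/2}\le r^{-\varepsilon/2}. \]

\emph{Upper bound.} Here we do not condition on the tree. Let $s_0=(1+\varepsilon)\omega_0$. In round $0$, node $u$ \emph{flags} class $a$ if $z_u(a)>2\sqrt{s_0}$. Let $\alpha_k^+$ and $\alpha_k^-$ be the probabilities that a node flags $a$ in round $k$, given that its label is $a$ and given that it is any other class. By symmetry, the choice of other class does not matter.

The number of children of $u$ that flag $a$ in round $k$ is Poisson. If $y_u\ne a$, its mean is some $\nu\le d(\alpha_k^-+2/r)$. If $y_u=a$, its mean is smaller by $d|\lambda|(\alpha_k^+-\alpha_k^-)$. In round $k+1$, node $u$ flags $a$ if this count is below the midpoint of the two means. On a graph, this is message passing along non-backtracking edges.

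For $0\le h\le\nu/2$, a Poisson variable of mean at most $\nu$ deviates by $h$ in a given direction with probability at most $e^{-h^2/(3\nu)}$. So, provided $\alpha_k^+>\alpha_k^-$,
\[ \max(1-\alpha^+_{k+1},\,\alpha^-_{k+1})\le e^{-\theta\zeta_k/12},\qquad\zeta_k=\frac{(\alpha_k^+-\alpha_k^-)^2}{\alpha_k^-+2/r}. \]
Gaussian tail bounds give $\alpha_0^+\ge e^{-(1+o(1))s_0/2}$ and $\alpha_0^-\le e^{-2s_0}$. Also $2/r\le e^{-2s_0}$ for large $r$. Hence $\zeta_0\ge e^{(1-o(1))s_0}$, and $\zeta_0/\omega_1\to\infty$.

If $\zeta_k/\omega_{k+1}\to\infty$, both error probabilities in round $k+1$ are eventually at most $\omega_{k+2}^{-2}$. When $k+1<K$ we have $\omega_{k+2}\le\log r$, so this gives $\zeta_{k+1}/\omega_{k+2}\to\infty$. By induction, the error probabilities in round $K$ are at most $r^{-2}$. With probability at least $1-1/r$, the root then flags its own class and no other.
\end{proof}

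Note that Theorem~\ref{thm:main} needs some assumption on $\delta$. If $\mu_j=\sqrt s\,e_j$ for $j\le r$ and the other features are pure noise, then the flags for class $a$ depend only on feature $a$, and the classifier above is itself feature-wise. Every other choice of the $\mu_j$ is an orthogonal transformation of this one. So a change of basis in feature space can move the feature-wise threshold from $\log^{(K+1)}r$ to $\sfw$.

Finally, we compare with homophilous graphs of the same degree.

\begin{proposition}[Effect of Homophily]\label{prop:hom}
Let $d$ be of order $r^2$, and now fix $\lambda\in(0,1]$. Every $K$-hop classifier fails if $s\le2(1-\varepsilon)d^{-K}\log r$. There is a constant $C=C(K,\lambda)$ such that the SGC filter $S^K$, followed by a linear head, succeeds if $s\ge Cd^{-K}\log r$.
\end{proposition}

\begin{proof}
Given the labels, the statistic~\eqref{eq:z} is standard Gaussian noise shifted by a vector of squared length $sN$. Taking pure noise as the reference model, \eqref{eq:renyi} holds with $T=sN\le2(1-\varepsilon/2)\log r$. The lower bound follows as in~\eqref{eq:holder}.

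For the upper bound, take $w_u=(S^K)_{vu}$ in the proof of Theorem~\ref{thm:main}. By~\eqref{eq:walk}, $\sum_uw_u^2=O(d^{-K})$, and the true class leads in $\E[Y\mid y_v]$ by $\lambda^K+o(1)$. In~\eqref{eq:mart} we now have $\bar w_u=O(d^{-|u|})$, so $\E\norm{Y-\E[Y\mid y_v]}^2=O(1/d)$. With probability $1-o(1)$, the true class therefore leads by $\sqrt s(\lambda^K-o(1))$, while every noise coordinate is $O(\sqrt{d^{-K}\log r})$.
\end{proof}

\section{Related Work}

\paragraph{Linear and nonlinear propagation} The closest result we know of is by Wei et al.~\citep{wei}. For two classes and one hop, they show that nonlinear propagation can have a much larger signal-to-noise ratio than linear propagation when the features are strong, and that the two agree when the features are weak in total. Baranwal et al.~\citep{bfj} give an XOR model in which convolving before the first nonlinearity collapses the class means. Chen et al.~\citep{chen} separate graph neural networks from linear graph operators followed by a perceptron, in terms of expressive power. Multi-hop linear filters on contextual block models are analyzed in~\citep{vinas,dz}. In these works, the restricted method propagates linearly. In Theorems~\ref{thm:main} and~\ref{thm:head}(ii) it may propagate by any $K$-hop map that keeps the features apart, and the features are strong in total. We are not aware of earlier lower bounds for this class.

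\paragraph{Addressing heterophily} GPR-GNN~\citep{chien} transforms the features of each node with a neural network and then propagates. This is the order of operations in Theorem~\ref{thm:opt} for $K=1$. Chanpuriya and Musco~\citep{cm} suggest that its advantage over ASGC on some datasets reflects nonlinearity in the features rather than the use of the graph. Our results identify a second possible source, which is present even when the graph-free problem is linear. Yue and Zhang~\citep{yue} report that pre-processing methods trail message passing by more on heterophilous benchmarks than on homophilous ones.

\paragraph{Techniques} Exponential recursions like those of Lemma~\ref{lem:view}, and the resulting advantage of belief propagation over linear methods, are known from hidden clique and hidden community problems~\citep{dm,hwx}. Theorem~\ref{thm:opt} adapts that mechanism. Kanade et al.~\citep{kms} showed that side information is especially useful when there are many communities. Our decoupling lemma treats groups of features as machines that send short messages. It follows the use of strong data processing inequalities in distributed estimation~\citep{zdjw,braverman}, and the observation that threshold functions have low communication cost~\citep{nisan}. The trace bound in Theorem~\ref{thm:head}(ii) is the bound on quantized Fisher information of Barnes et al.~\citep{bho}. In these estimation problems the machines are independent given the unknown parameter. Here they are not, which is why we need Lemma~\ref{lem:dec} and the coupling in Theorem~\ref{thm:head}. That coupling is the standard one for colorings of trees.

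\section{Conclusion}

On heterophilous block models with many classes and individually weak features, polynomial filters attain the best threshold available to feature-wise $K$-hop pre-processing with a linear head. Additional hops improve that threshold by a constant factor, whereas each additional hop takes another logarithm of the unrestricted threshold. In this model, a better map of each separate feature cannot close the gap.

Our results are asymptotic in the number of classes, for fixed $K$ and degree of order $r^2$, and they do not predict accuracy on benchmarks with few classes. They do not restrict pre-processing that mixes features or takes labels as input. We leave open whether the condition on $\delta$ in Theorem~\ref{thm:head}(ii) can be relaxed to $\delta\to0$.

\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:view}}\label{app:view}

Let $z^u$ be the restriction of the view to the subtree of $u$. Let $P_a^u$ be its law given $y_u=a$, and set $P^u=\frac1r\sum_aP^u_a$ and $\ell_u(a)=dP_a^u/dP^u$. Then $\sum_a\ell_u(a)=r$. Given that the \emph{parent} of $u$ has label $a$, the density of $z^u$ with respect to $P^u$ is
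\[ G_u(a)=\textstyle\sum_c\Pi(a,c)\ell_u(c)=1+\lambda(\ell_u(a)-1). \]
Below, $w$ ranges over the children of $u$, with no children counted at depth $K$. Define $R^u=\mathcal N(0,I_r)\otimes\bigotimes_wP^w$ and
\[ \Lambda_u(a)=\frac{dP_a^u}{dR^u}=e^{\sqrt t\,z_u(a)-t/2}\prod_wG_w(a),\qquad Z_u=\frac{dP^u}{dR^u}=\frac1r\sum_a\Lambda_u(a). \]
Thus $\ell_u=\Lambda_u/Z_u$. The measure in the lemma is $R=R^v$.

Let $A_u=\E_{R^u}\Lambda_u(a)^2$ and $\chi_u=\Var_{P^u}\ell_u(a)$. By symmetry these do not depend on $a$, and distinct coordinates of $\ell_u$ have covariance $-\chi_u/(r-1)$. Therefore
\begin{equation}\label{eq:A}
A_u=e^t\prod_w(1+\lambda^2\chi_w),\qquad \E_{R^u}\Lambda_u(a)\Lambda_u(c)=\prod_w\Big(1-\frac{\lambda^2\chi_w}{r-1}\Big)\le1\quad(a\ne c).
\end{equation}
It follows that $\Var_{R^u}Z_u\le A_u/r$.

\paragraph{Part (a)} We have $1+\chi_u=\E_{R^u}\big[Z_u\cdot\frac1r\sum_a\ell_u(a)^2\big]$. The event $Z_u\ge1/2$ contributes at most $2A_u$. Its complement has probability at most $4A_u/r$ by Chebyshev's inequality, and on it the integrand is at most $r/2$. So $\chi_u\le4A_u$. By~\eqref{eq:A}, $\log A_u\le t+5\theta\max_wA_w$ for large $r$, and induction proves (a).

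\paragraph{Part (b)} Fix $t$. We first show, by induction from depth $K$ upward, that for every fixed integer $k$, positive or negative,
\begin{equation}\label{eq:mom}
\E_{R^u}\Lambda_u(a)^k=O(1),\qquad\E_{P^u}\ell_u(a)^k=O(1).
\end{equation}
Suppose this holds at a child $w$. The variable $G=G_w(a)$ is a convex combination of the $\ell_w(c)$, so all its integer moments are bounded, by Jensen's inequality. Also $\E G=1$ and $\E(G-1)^4=O(\lambda^4)$. Taylor's theorem gives
\[ G^k\le1+k(G-1)+k^2(G-1)^2(1+G^{k-2}), \]
so $\E G^k\le1+O(\lambda^2)$ by Cauchy--Schwarz. Multiplying over the $O(\lambda^{-2})$ children proves the first bound in~\eqref{eq:mom}. Jensen's inequality then bounds all integer moments of $Z_u$. Cauchy--Schwarz applied to $\E_{P^u}\ell_u(a)^k=\E_{R^u}\Lambda_u(a)^kZ_u^{1-k}$ proves the second bound.

Using~\eqref{eq:mom} and the variance bound for $Z_u$,
\[ |1+\chi_u-A_u|\le\E_{R^u}\big[\Lambda_u(a)^2Z_u^{-1}|Z_u-1|\big]=O(r^{-1/2}). \]
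With~\eqref{eq:A}, this shows inductively that $\chi_u=e^{\gamma_{K-|u|}}-1+o(1)$, uniformly in $u$. Next,
\[ G\log G=(G-1)+\tfrac12(G-1)^2+O\big(|G-1|^3(1+G^{-2})\big). \]
Summing over the children of the root, we obtain
\[ \E_{P_a}\log\Lambda(a)=\frac t2+\sum_w\E_{P^w}\big[G_w(a)\log G_w(a)\big]=\frac t2+\sum_w\Big(\frac{\lambda^2\chi_w}2+O(|\lambda|^3)\Big)=\frac{\gamma_K}2+o(1). \]
Finally, $\log^2x\le x+1/x$ gives $\E_{P_a}\log^2\Lambda(a)\le A_v+1=O(1)$. \qed

\subsection{Short Messages Reveal Little about the Labels}

\begin{lemma}[Data Processing]\label{lem:sdpi}
Fix $t>0$ and $\kappa\in(0,1)$, and condition on the root label. Let $M$ be a function of a view of strength $t$ and of independent randomness, taking at most $e^B$ values. For large $r$, uniformly over such $M$,
\[ I(M;y)\le r^{\kappa-1}(B+1). \]
\end{lemma}

\begin{proof}
\emph{One node.} Let $h=r^{\kappa/3}$. Take $u\ne v$ and condition on its parent having label $c$, so that $y_u$ has law $\pi=\Pi(c,\cdot)$. We claim that every random variable $W$ that is independent of $y_u$ given $z^u$ satisfies
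\begin{equation}\label{eq:one}
I(W;y_u)\le O(h^2/r)\,I(W;z^u)+\frac1{rN}.
\end{equation}

The posterior of $y_u$ given $z^u$ is $\psi(a)=\pi(a)\ell_u(a)/G_u(c)$. Let $\mathcal G$ be the event $\max_a\ell_u(a)\le h$. Since $G_u(c)\le2$, the moment bounds~\eqref{eq:mom} show that $\Pr(\mathcal G^c)$ is smaller than any fixed power of $1/r$. On $\mathcal G$ we have $G_u(c)\ge1/2$, so $\psi(a)\le4h/r$.

Let $\tilde\psi$ equal $\psi$ on $\mathcal G$ and $\pi$ elsewhere, and put $\xi=r\tilde\psi/(4h)$. Then $\xi\in[0,1]^r$, its coordinate sum is constant, and its law is invariant under permutations that fix $c$. We show that these three facts imply
\begin{equation}\label{eq:subg}
\E\exp\langle\tau,\xi-\E\xi\rangle\le\exp\norm\tau^2\qquad\text{for all }\tau\in\R^r.
\end{equation}

Subtract a constant from $\tau$ to get a vector $\tau'$ whose coordinates other than $c$ sum to zero. This does not change the left side of~\eqref{eq:subg}. It gives $\sum_{a\ne c}\tau'(a)^2\le\norm\tau^2$ and $|\tau'(c)|\le2\norm\tau$.

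Condition on $\xi(c)$ and on the multiset of the other coordinates. Those coordinates are then a uniformly random permutation of fixed numbers, with average $\bar\xi$, and so are negatively associated~\citep{jp}. In particular, for nonnegative functions of the separate coordinates that are all nondecreasing or all nonincreasing, the mean of the product is at most the product of the means. Separate the positive and negative coefficients by Cauchy--Schwarz, and apply this fact and Hoeffding's lemma to each part. We get, conditionally,
\[ \E\exp\textstyle\sum_{a\ne c}\tau'(a)(\xi(a)-\bar\xi)\le\exp(\norm\tau^2/4). \]
The rest of the exponent in~\eqref{eq:subg} is $\tau'(c)(\xi(c)-\E\xi(c))$. By Hoeffding's lemma it contributes a factor of at most $\exp(\norm\tau^2/2)$. This proves~\eqref{eq:subg}.

Let $\nu$ be any other law for $z^u$, with relative entropy $\mathcal D$ from the true one. The Donsker--Varadhan inequality and~\eqref{eq:subg} give $\langle\tau,\E_\nu\xi-\E\xi\rangle\le\mathcal D+\norm\tau^2$. Optimizing over $\tau$ gives $\norm{\E_\nu\xi-\E\xi}^2\le4\mathcal D$. Applying this to the law of $z^u$ given $W$,
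\[ \E\norm{\E[\tilde\psi\mid W]-\E\tilde\psi}^2\le64h^2r^{-2}\,I(W;z^u). \]
The posterior of $y_u$ given $W$ is $\E[\psi\mid W]$, and $\E\norm{\psi-\tilde\psi}^2\le2\Pr(\mathcal G^c)$. Bound relative entropy by $\chi^2$-divergence, and recall that the nonzero entries of $\pi$ are of order $1/r$. Then
\[ I(W;y_u)\le O(r)\,\E\norm{\E[\psi\mid W]-\pi}^2\le O(h^2/r)\,I(W;z^u)+O\big(r\Pr(\mathcal G^c)\big), \]
which proves~\eqref{eq:one}.

\emph{All nodes.} Fix a depth $k\in[K]$, with nodes $u_1,u_2,\dots$, and condition on all labels at smaller depths. The pairs $(y_{u_i},z^{u_i})$ are then independent of one another and of the rest of the view. So~\eqref{eq:one} applies at $u_i$ with $W_i=(M,y_{u_1},\dots,y_{u_{i-1}})$. By the chain rule, the information in $M$ about the labels at depth $k$ is $\sum_iI(W_i;y_{u_i})$. By data processing and independence,
\[ \sum_iI(W_i;z^{u_i})\le\sum_iI(M,z^{u_1},\dots,z^{u_{i-1}};z^{u_i})=\sum_iI(M;z^{u_i}\mid z^{u_1},\dots,z^{u_{i-1}})\le B. \]
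Summing over depths gives $I(M;y)\le O(Kh^2/r)B+1/r\le r^{\kappa-1}(B+1)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:dec}}

Let $P$ be the joint law of the views given $y_v=a$, and let $Q=P_a^{\otimes m}$ be the product of its marginals. Index the conditions defining $E$ by $l\in[L]$, where $L\le r^{1-\kappa}$, and call their functions $g_{i,l}$.

Let $q_{i,l}$ be the quantile function of $g_{i,l}(z^{(i)})$ under $P_a$. Using independent randomness to split atoms, we can compute from $z^{(i)}$ a uniform variable $U_{i,l}\in(0,1)$ with $g_{i,l}(z^{(i)})=q_{i,l}(U_{i,l})$ almost surely. Define the messages
\[ M_i=\big(\lceil rU_{i,l}\rceil\big)_{l\in[L]}\in[r]^L,\qquad M=(M_1,\dots,M_m). \]
Under $P$, the $M_i$ are independent given $y$. Write $\mathsf H$ for entropy under $P$, and apply Lemma~\ref{lem:sdpi} with $\kappa/2$ in place of $\kappa$:
\[ \mathrm{KL}(P_M\,\|\,Q_M)=\sum_i\mathsf H(M_i)-\mathsf H(M)\le\sum_iI(M_i;y)\le mr^{\kappa/2-1}(L\log r+1)=o(1). \]
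By Pinsker's inequality, the two laws of $M$ are within $o(1)$ in total variation.

It remains to see that $M$ nearly determines $E$. Condition $l$ is a nondecreasing Boolean function of the point $(U_{1,l},\dots,U_{m,l})$. The messages reveal which of the $r^m$ open grid cells contains this point. Call a cell \emph{mixed} if the condition is not constant on it.

Group the cells into diagonals, under translation by $(1,\dots,1)$. For two cells on one diagonal, every point of the higher cell dominates every point of the lower one, so they cannot both be mixed. There are at most $mr^{m-1}$ diagonals. Under $Q$ the point is uniform on the cube, so its cell is mixed with probability at most $m/r$.

Let $E^+$ be the event that, for each $l$, condition $l$ holds somewhere in the revealed cell. This event depends only on $M$, and it contains $E$ up to a null set. Moreover, $E^+\setminus E$ requires a mixed cell. Hence
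\[ P(E)\le P(E^+)\le Q(E^+)+o(1)\le Q(E)+Lm/r+o(1)=Q(E)+o(1). \qed \]

\subsection{Quantized Features}\label{app:quant}

We prove~\eqref{eq:renyi} in case (ii). Fix $j$, let $\eta\sim\mathcal N(0,I_N)$ and $M=\phi_j(\eta)$, and define $J_j=\Cov(\E[\eta\mid M])$. Then $0\preceq J_j\preceq I$. Since $\E e^{\langle\tau,\eta\rangle}=e^{\norm\tau^2/2}$, the Donsker--Varadhan argument above gives $\tr J_j\le2I(\eta;M)\le2b$.

The law of $\phi_j(f+\eta)$ has density
\[ \ell_f=\E\big[e^{\langle f,\eta\rangle-\norm f^2/2}\mid M\big] \]
with respect to the law of $M$. Suppose $\norm f\le\rho\le1$. Conditional Jensen inequalities give three facts:
\begin{itemize}
\item every fixed positive or negative moment of $\ell_f$ is $O(1)$;
\item $\ell_f-1$ is $O(\rho)$ in $L^k$ for every fixed $k$;
\item $\ell_f-1-\langle f,\E[\eta\mid M]\rangle$ is $O(\rho^2)$ in $L^2$.
\end{itemize}
For $\ell,\ell'>0$, Taylor's theorem at $(1,1)$ gives
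\[ \ell^{1+\alpha}\ell'^{-\alpha}=1+(1+\alpha)(\ell-1)-\alpha(\ell'-1)+\tfrac{\alpha(1+\alpha)}2(\ell-\ell')^2+\mathrm{Rem}. \]
Here $|\mathrm{Rem}|$ is at most $(|\ell-1|+|\ell'-1|)^3$ times a fixed polynomial in $\ell^{\pm1}$ and $\ell'^{\pm1}$.

Apply this to $\ell_{f_j}$ and $\ell_{f_j'}$, with $\rho=\rho_j=\sqrt N\norm{\mu_j}=o(1)$. The linear terms have mean zero. By the three facts and H\"older's inequality,
\[ \E\,\ell_{f_j}^{1+\alpha}\ell_{f'_j}^{-\alpha}=1+\tfrac{\alpha(1+\alpha)}2\Delta_j^\top J_j\Delta_j+O(\rho_j^3). \]
The features are independent given the labels, so these quantities multiply over $j$. Finally, $\sum_j\norm{\mu_j}^2=rs$, so
\[ \textstyle\sum_j\rho_j^3\le N^{3/2}\delta\,rs=O(r^{3K+1}\delta\log r)=o(1). \]
Taking logarithms proves~\eqref{eq:renyi}. \qed

\subsection{Fitted Coefficients}\label{app:fit}

Fix $r$ and $F$. For each node $v$, let $X_v\in\R^{F(K+1)}$ list the values $(S^kx_j)(v)$. However they are fitted, ASGC and logistic regression apply one common linear head to all the vectors $X_v$. As the head varies, the sets of pairs $(X,y)$ that it classifies correctly form a class of finite VC dimension.

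Draw $n'$ nodes uniformly with replacement. Conditionally on the graph, labels and features, the VC inequality shows that accuracy on this sample is close to accuracy on the whole graph, uniformly over heads. The expected error tends to zero as $n'\to\infty$, at a rate independent of $n$.

For fixed $n'$ and $n\to\infty$, the sampled pairs $(X_v,y_v)$ converge in total variation to independent draws from the tree model. The VC inequality therefore also compares the sample accuracy with the accuracy on the tree, uniformly over heads.

Letting $n\to\infty$ and then $n'\to\infty$, the best accuracy of any linear head on the whole graph converges in mean to the best accuracy on the tree. Each fixed head gives a feature-wise $K$-hop classifier as in Theorem~\ref{thm:head}(i), with $b=K+1$. So ASGC fails whenever $s\le(1-\varepsilon)\sfw$, for every $\delta$, even if its coefficients are chosen with knowledge of all the labels.

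\end{document}
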